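\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Matching bounds for QDGD with stochastic rounding]{Matching upper and lower bounds for the quantized distributed gradient descent with stochastic rounding and constant stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
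We study the limiting mean squared error of the quantized distributed gradient descent when messages are stochastically and independently rounded to a grid of width $\gamma$. The local costs are smooth, their average is strongly convex, the consensus stepsize $\ep$ lies in $(0,1]$, and the gradient stepsize $\alpha$ is below an explicit threshold. We show that the term $\gamma^2\ep/\alpha$ in the known estimates should be divided by $\ep/a+\log(2+1/a)$, where $a$ measures how badly the disagreement pattern of the agents fits the grid. The resulting upper bound is matched by a lower bound for \emph{every} choice of costs, up to an additive $\gamma^2$ and factors depending only on the network, the dimension, and the smoothness and convexity constants. In the worst case over costs of bounded heterogeneity, no additive term is needed. The error has a logarithmic regime, stays bounded as $\alpha\to0$, and can oscillate in $\alpha$ between the orders $\gamma^2$ and $\gamma$.
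\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ agents on a network who wish to solve
\[
\min_{x\in\R^n}f(x):=\frac1N\sum_{i=1}^Nf_i(x),
\]
where agent $i$ has access to $f_i$ only and sends quantized messages to its neighbors. A basic method for this task is the quantized distributed gradient descent (QDGD) of Reisizadeh, Mokhtari, Hassani and Pedarsani \cite{RMHP}:
\begin{equation}\label{QDGD}
x_i(k+1)=x_i(k)+\ep\sum_{j=1}^Nb_{ij}\big(Q(x_j(k))-x_i(k)\big)-\alpha\ep\nabla f_i(x_i(k)).
\end{equation}
Here $Q$ is an unbiased random quantizer and $b_{ij}=w_{ij}$ for $i\ne j$, where $W=(w_{ij})$ is a mixing matrix. We allow both $b_{ii}=0$, as in \cite{RMHP} and \cite[(1.2)]{CL}, and $b_{ii}=w_{ii}$, as in \cite[(2.2)]{CL}.

Choi and Lee \cite{CL} analyzed \eqref{QDGD} with constant stepsizes, assuming strong convexity of $f$ but no convexity of the $f_i$. For a quantizer of variance at most $\sigma^2$, they showed that the mean squared error decreases exponentially fast to a level
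\begin{equation}\label{old}
O\Big(\alpha^2+\sigma^2\ep+\sigma^2\frac{\ep}{\alpha}\Big).
\end{equation}
Their result uses a boundedness hypothesis, which they verify for small stepsizes with $\ep\le\alpha$. The analyses for diminishing stepsizes \cite{DMR,RTM} and the recent works \cite{LM,Mi} on noisy links also describe the noise through an upper bound on its variance.

For additive noise of constant variance, the term $\sigma^2\ep/\alpha$ is unavoidable (see the remark after Lemma \ref{lem-basic}). However, the bounded-variance quantizer in the experiments of \cite{CL}, whose constant stepsizes satisfy $\ep\ge50\alpha$, is \emph{stochastic rounding}. For $\ell\in\Z$ and $\ell\gamma\le t<(\ell+1)\gamma$ it is given by
\begin{equation}\label{round}
Q(t)=\begin{cases}(\ell+1)\gamma&\text{with probability }t/\gamma-\ell,\\ \ell\gamma&\text{otherwise,}\end{cases}
\end{equation}
and it acts on each coordinate. Its variance vanishes on the grid, so the amount of noise depends on where the iterates spend their time.

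The purpose of this paper is to find how far \eqref{old} can be improved for this quantizer. Let $\cE$ be the limiting mean squared error, and let $\zeta^2=\frac1N\sum_i|\nabla f_i(x_*)|^2$, where $x_*$ minimizes $f$. For all smooth costs with strongly convex average, all $\gamma>0$ and $\ep\in(0,1]$, and all $\alpha$ below an explicit threshold, we prove that
\begin{equation}\label{new}
\cE+\gamma^2\asymp\gamma^2+\alpha^2\zeta^2+\frac{\gamma^2\ep}{\alpha}\cdot\frac{1}{\ep/a+\log(2+1/a)}.
\end{equation}
The implied constants depend on the network, the dimension, and the smoothness and convexity constants. We do not optimize this dependence.

The \emph{misfit} $a$, defined in \eqref{misfit}, has a simple meaning. Different local gradients hold the agents at different offsets from their average, and $a$ measures how close all agents can come to the grid simultaneously while keeping these offsets. When $a$ is small, the network lingers in nearly noiseless positions. Since the offsets grow linearly in $\alpha$ and the grid is periodic, the error can oscillate in $\alpha$. We also find the order of the worst-case error without the additive $\gamma^2$. For quadratic $f$, when $\sqrt\ep$ is small compared with the misfit of each coordinate and the last term of \eqref{new} dominates, we identify the leading constant.

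Several earlier results use the special structure of \eqref{round}. Without gradients, averaging with stochastic rounding reaches consensus at a grid point \cite{ACR,CFFZ}. For $\ep=1$, Lu and De Sa \cite[Theorem 1]{LD} gave identical quadratic costs, minimized at the center of a grid cell, for which the error is at least of order $\gamma^2$. The easy Step 2 in the proof of our lower bound adapts their observation, whereas \eqref{new} describes the error above that scale. For stochastic gradient descent on one machine with rounded weights, an error floor proportional to $\gamma$ was established in \cite{Li,SWALP}. It is the analogue of \eqref{new} for very small $\alpha$.

Two of our tools have classical origins. The periodic test functions in Lemma \ref{lem-occ} are the correctors of one-dimensional homogenization, where harmonic means appear as effective coefficients \cite{BLP}. Proposition \ref{prop-gini} is modeled on the decay of heterozygosity in the Wright--Fisher model \cite{Ew}, with Gini's mean difference taking the place of heterozygosity.

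Section \ref{sec-main} contains the assumptions, the main theorems, and their consequences for the choice of stepsizes. Section \ref{sec-seq} establishes the sequential estimates, from which the theorems are derived in Section \ref{sec-proof}. Section \ref{sec-ex} works out an example with two agents.

\section{Main Result}\label{sec-main}

The following assumptions are in force throughout. We write $|\cdot|$ for the Euclidean norm.

\begin{ass}
Each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.
\end{ass}

\begin{ass}
We have $N\ge2$, the matrix $W$ is nonnegative and doubly stochastic, and the spectral norm $\beta$ of $W-\frac1N\one\one^\top$ is less than $1$. We set $c=(1-\beta)/2$.
\end{ass}

\begin{ass}
The quantizer is \eqref{round}, with independent randomness for different agents, coordinates and iterations. Each agent sends the same rounded vector to all of its neighbors. The initial points are deterministic.
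\end{ass}

\begin{ass}
The stepsizes satisfy $0<\ep\le1$ and $0<\alpha\le c\mu/(4L^2)$.
\end{ass}

No relation between $\ep$ and $\alpha$ is imposed. The letter $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $N,n,\beta,\mu,L$.

We stack the states as the rows of $\bx\in\R^{N\times n}$. The rows of $\nabla F(\bx)$ are $\nabla f_i(x_i)$, all rows of $\bx_*$ equal $x_*$, and all rows of $\bar\bx$ equal $\bar x=\frac1N\sum_ix_i$. We use the normalized norm $\|\bx\|^2=\frac1N\sum_i|x_i|^2$ and put
\[
E_k=\E\|\bx(k)-\bx_*\|^2,\qquad \cE=\limsup_{k\to\infty}E_k,\qquad \zeta=\|\nabla F(\bx_*)\|.
\]
The $j$-th row and the $j$-th column of $(b_{ij})$ have the same sum $b_j$, and
\[
1\ge b_j\ge1-w_{jj}\ge(1-\beta)(1-1/N)\ge c.
\]

Let $\bd=(d_{ip})\in\R^{N\times n}$ be the unique matrix with zero column sums such that
\[
(I-W)\bd=-\frac{\alpha}{\gamma}\nabla F(\bx_*).
\]
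To first order in $\alpha$, it gives the offsets of the agents from their average at the fixed point of the unquantized algorithm, in units of $\gamma$. On vectors with zero sum, the singular values of $I-W$ lie in $[2c,2]$. Hence $\|\bd\|\asymp\alpha\zeta/\gamma$.

For $t\in\R$, let $\delta(t)=\operatorname{dist}(t,\Z)$ and $V(t)=\delta(t)(1-\delta(t))$. Then $\gamma^2V(t/\gamma)$ is the variance of $Q(t)$. Both functions are $1$-Lipschitz, and $\delta/2\le V\le\delta$. The misfits are
\begin{equation}\label{misfit}
a_p=\min_{u\in\R}\frac1N\sum_{i=1}^N\delta(u+d_{ip}),\qquad a=\max_{1\le p\le n}a_p,
\end{equation}
so that $a\le\min\{1/2,\|\bd\|\}$. Finally, we define
\[
\Lambda(t)=\frac{\ep}{t}+\log\Big(2+\frac1t\Big),\qquad
\cR=\alpha^2\zeta^2+\frac{\gamma^2\ep}{\alpha+\ep}+\frac{\gamma^2\ep}{\alpha\Lambda(a)},
\]
with $\Lambda(0)=\infty$. The function $\Lambda$ is decreasing, and $\Lambda(t/\lambda)\le\lambda\Lambda(t)$ for $\lambda\ge1$.

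\subsection{Theoretical estimates}
We begin with the upper bound, which needs no boundedness hypothesis.

\begin{theorem}\label{thm-up}
Under Assumptions 1--4, for all $k\ge0$,
\[
E_k\lesssim\Big(1-\frac{\mu\alpha\ep}{2}\Big)^kE_0+\cR.
\]
\end{theorem}

The next theorem shows that $\cR$ cannot be lowered, even for an individual problem.

\begin{theorem}\label{thm-low}
Under Assumptions 1--4, suppose that $\cR\ge3\gamma^2$ or that $\operatorname{dist}(x_*,\gamma\Z^n)\ge\gamma/4$. Then, for every initial point,
\[
\cE\asymp\cR.
\]
In particular, \eqref{new} holds under Assumptions 1--4 alone.
\end{theorem}

Some condition is needed for the first assertion. If $\zeta=0$, $x_*\in\gamma\Z^n$ and $\bx(0)=\bx_*$, then $\cE=0<\cR$.

\begin{cor}\label{cor-worst}
Under Assumptions 2--4, let $\zeta_0>0$, and let $\cE_{\max}$ be the supremum of $\cE$ over all costs that satisfy Assumption 1 and $\zeta\le\zeta_0$. Then
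\begin{equation}\label{worst}
\cE_{\max}\asymp\alpha^2\zeta_0^2+\frac{\gamma^2\ep}{\alpha+\ep}
+\min\bigg\{\gamma\zeta_0,\ \frac{\gamma^2\ep}{\alpha\log\big(2+\gamma/(\alpha\zeta_0)\big)}\bigg\}.
\end{equation}
\end{cor}

To describe the leading constant, we set
\[
q_p(u)=\frac1{N^2}\sum_{j=1}^Nb_j^2V(u+d_{jp}),\qquad
\sigma_p^2=\gamma^2\bigg(\int_0^1\frac{du}{q_p(u)}\bigg)^{-1}.
\]

\begin{theorem}\label{thm-exact}
Under Assumptions 1--4, suppose that $f$ is quadratic with Hessian $H$ and that $\theta:=\sqrt\ep/\min_pa_p\le1$. Then
\[
\big|\sqrt{\cE}-\sqrt{\cE_H}\big|\lesssim\theta\sqrt{\cE_H}+\gamma+\alpha\zeta,
\qquad\text{where}\quad
\cE_H=\frac{\ep}{2\alpha}\sum_{p=1}^n(H^{-1})_{pp}\,\sigma_p^2.
\]
\end{theorem}

For example, fix the network, the costs and the ratio $\alpha/\gamma$, with all $a_p>0$. Then $\cE/\cE_H\to1$ as $\ep\to0$ and $\ep/\alpha\to\infty$. In this regime the error is governed by the \emph{harmonic} mean of the rounding variance over a cell. The logarithm in \eqref{new} reflects the divergence of $\int_0^1du/q_p(u)$ as $a_p\to0$.

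\subsection{Consequences for stepsize selection}
The bound that uses only the variance is $\alpha^2\zeta_0^2+\gamma^2\ep/\alpha$; see \eqref{generic} below. By \eqref{worst}, it has the correct worst-case order if $\ep\le\alpha$ or $\alpha\zeta_0\ge\gamma$. It is too large by an unbounded factor when both $\ep/\alpha\to\infty$ and $\alpha\zeta_0/\gamma\to0$. In particular, for fixed $\ep$ and all sufficiently small $\alpha$ we have $\cE_{\max}\asymp\gamma\zeta_0+\gamma^2$.

Nevertheless, the scaling $\ep\propto\alpha^3$ in the last phase of \cite[Algorithm 1]{CL} remains optimal in the following sense. The decay rate in Theorem \ref{thm-up} is set by the product $\alpha\ep$, and all admissible constant stepsizes satisfy
\begin{equation}\label{tradeoff}
\cE_{\max}\gtrsim\gamma\zeta_0\sqrt{\alpha\ep}.
\end{equation}
Indeed, if $\ep\le\alpha$, apply the arithmetic--geometric mean inequality to the first two terms of \eqref{worst}. If $\ep>\alpha$, the sum of these two terms is at least
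\[
\alpha^2\zeta_0^2+\gamma^2/2\gtrsim\alpha^2\zeta_0^2\log\big(2+\gamma/(\alpha\zeta_0)\big).
\]
We then apply the same inequality with the second entry of the minimum, and note that the first entry satisfies $\gamma\zeta_0\gtrsim\gamma\zeta_0\sqrt{\alpha\ep}$. The choice $\ep=\alpha^3\zeta_0^2/\gamma^2$, whenever it is admissible, attains \eqref{tradeoff} up to a constant.

\section{Sequential estimates}\label{sec-seq}

Replacing $x$ by $x/\gamma$ and $f_i$ by $\gamma^{-2}f_i(\gamma\,\cdot)$ preserves $\mu,L,\alpha,\ep$ and $\bd$. It divides $\zeta$ by $\gamma$ and $E_k$ by $\gamma^2$. We therefore take $\gamma=1$ in Sections \ref{sec-seq} and \ref{sec-proof}.

Put $h=\alpha\ep$ and $\xi_j(k)=Q(x_j(k))-x_j(k)$, and define
\[
\br(k)=\nabla F(\bx(k))-\nabla F(\bx_*),\qquad \by(k)=\bx(k)-\bar\bx(k)-\bd,\qquad
\Delta(k)=\frac{\ep}{N}\sum_jb_j\xi_j(k).
\]
With $\Pi=I-\frac1N\one\one^\top$, the algorithm and the definition of $\bd$ give
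\begin{equation}\label{split}
\begin{split}
\bar x(k+1)&=\bar x(k)-h\bar r(k)+\Delta(k),\\
\by(k+1)&=\big((1-\ep)I+\ep W\big)\by(k)-h\Pi\br(k)+\ep\Pi(b_{ij})\boldsymbol\xi(k).
\end{split}
\end{equation}
We shall follow the quantities
\begin{gather*}
A_k=\E|\bar x(k)-x_*|^2,\qquad B_k=\E\|\by(k)\|^2,\qquad s_k=\E|\Delta(k)|^2,\\
U_k=A_k+B_k=\E\|\bx(k)-\bx_*-\bd\|^2,\qquad Y_k=\sqrt{B_k+\ep}.
\end{gather*}
Note that $|\sqrt{E_k}-\sqrt{U_k}|\le\|\bd\|\lesssim\alpha\zeta$ and $\E\|\br(k)\|^2\le L^2E_k$.

The first lemma follows the usual decomposition into average and disagreement, as in \cite{CL}, but leaves the noise $s_k$ unestimated.

\begin{lemma}\label{lem-basic}
With $K=1+N/c^2$, we have
\begin{align}
U_{k+1}&\le\big(1-\tfrac34\mu h\big)U_k+Ch\alpha^2\zeta^2+Ks_k,\label{U}\\
B_{k+1}&\le(1-2c\ep)B_k+\tfrac18\mu hE_k+(K-1)s_k,\label{B}\\
Y_{k+1}&\le(1-c\ep)Y_k+n\ep^{3/2}+hL\sqrt{E_k},\label{Y}\\
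s_k&\le A_{k+1}-A_k+2hLE_k.\label{A}
\end{align}
\end{lemma}

\begin{proof}
The matrix $(b_{ij})$ is doubly substochastic, so its spectral norm is at most $1$. Since the noise is conditionally centered, \eqref{split} gives
\begin{equation}\label{B0}
B_{k+1}\le\big((1-2c\ep)\sqrt{B_k}+hL\sqrt{E_k}\big)^2+\ep^2\E\|\boldsymbol\xi(k)\|^2.
\end{equation}
By convexity, the square is at most $(1-2c\ep)B_k+\frac{\alpha hL^2}{2c}E_k$. By independence and $b_j\ge c$, the last term is at most $Ns_k/c^2$. Together with Assumption 4, this proves \eqref{B}.

The last term of \eqref{B0} is also at most $n\ep^2/4$, whence
\[
Y_{k+1}\le\sqrt{(1-2c\ep)Y_k^2+2n\ep^2}+hL\sqrt{E_k}.
\]
Now \eqref{Y} follows from $\sqrt{Y_k^2+t}\le Y_k+t/(2Y_k)$ and $Y_k\ge\sqrt\ep$.

For the average, we have
\[
A_{k+1}=A_k-2h\,\E\big[(\bar x(k)-x_*)\cdot\bar r(k)\big]+h^2\E|\bar r(k)|^2+s_k.
\]
The expected inner product is at most $LE_k$, which gives \eqref{A}. Next, let $N_k=\E\|\bx(k)-\bar\bx(k)\|^2\le2B_k+2\|\bd\|^2$. We use strong convexity, the bound $|\bar r-\nabla f(\bar x)|\le L\|\bx-\bar\bx\|$, and $hL^2\le\mu/8$ to find
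\begin{align*}
A_{k+1}&\le(1-2\mu h)A_k+2hL\sqrt{A_kN_k}+\tfrac18\mu h(A_k+N_k)+s_k\\
&\le(1-\mu h)A_k+\frac{6L^2h}{\mu}\big(B_k+\|\bd\|^2\big)+s_k.
\end{align*}
Assumption 4 gives $6L^2h/\mu\le\frac32c\ep$ and $\mu h\le\frac12c\ep$. Adding \eqref{B} and using $E_k\le2U_k+2\|\bd\|^2$, we obtain \eqref{U}.
\end{proof}

Inserting $s_k\le n\ep^2/4$ into \eqref{U} gives the familiar estimate
\begin{equation}\label{generic}
E_k\lesssim\big(1-\tfrac34\mu h\big)^kE_0+\alpha^2\zeta^2+\ep/\alpha.
\end{equation}
In particular, all the sequences above are bounded. We remark that \eqref{A} also holds when the $\xi_j(k)$ are independent centered noises of constant variance $\sigma^2$. In that case $s_k\asymp\ep^2\sigma^2$, and averaging \eqref{A} over $k$ gives $\cE\gtrsim\sigma^2\ep/\alpha$.

\medskip
For the rest of this section we fix a coordinate $p$. We write $x,y,r,d\in\R^N$ for the $p$-th columns of $\bx,\by,\br,\bd$, and we now write $\bar x,\Delta$ for the $p$-th coordinates of these vectors. We set $s_k^p=\E\Delta(k)^2$, so that $s_k=\sum_ps_k^p$. On $\R^N$ we also use $\|x\|_1=\frac1N\sum_i|x_i|$, which satisfies $\|x\|_1\le\|x\|\le\sqrt N\|x\|_1$. The conditional variance of the average is
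\begin{equation}\label{var}
\E\big[\Delta(k)^2\,\big|\,\bx(k)\big]=\frac{\ep^2}{N^2}\sum_jb_j^2V(x_j(k)).
\end{equation}
Since $x_j=\bar x+d_j+y_j$, it differs from $\ep^2q_p(\bar x(k))$ by at most $\ep^2\|y(k)\|$.

Choose $u_p\in\R$ and $m\in\Z^N$ such that $e=d+u_p\one-m$ has $\|e\|_1=a_p$. Set
\[
X(k)=x(k)-m,\qquad \phi=(I-W)e,\qquad D(X)=\min_{\ell\in\Z}\|X-\ell\one\|_1.
\]
Rounding commutes with integer translations. Hence
\begin{equation}\label{shift}
X(k+1)=G(X(k))+\ep\phi-hr(k),
\end{equation}
where $G(X)_i=(1-\ep b_i)X_i+\ep\sum_jb_{ij}Z_j$ and $Z_j=Q(X_j)$. Moreover,
\begin{equation}\label{shift2}
X_i-X_j=(y_i+e_i)-(y_j+e_j),\qquad \frac{2c}{\sqrt N}\,a_p\le\|\phi\|_1\le2a_p.
\end{equation}
For the lower bound we used $\|\phi\|\ge2c\|e-\bar e\one\|$ and the minimality of $a_p$. Thus only the part of the heterogeneity that does not fit the grid forces the shifted system.

The next estimate shows that this forcing limits the noise.

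\begin{prop}\label{prop-gini}
There are numbers $\Gamma_k$ with $0\le\Gamma_k\le1+\sqrt{B_k}$ such that
\[
s_k^p\le\Gamma_k-\Gamma_{k+1}+2\ep a_p+hL\sqrt{E_k}.
\]
\end{prop}

\begin{proof}
For a finitely supported probability measure $\nu$ on $\Z$, let $\nu_\ell=\nu((\ell,\infty))$ and
\[
g(\nu)=\frac12\iint|z-z'|\,d\nu(z)\,d\nu(z')=\sum_{\ell\in\Z}\nu_\ell(1-\nu_\ell).
\]
Let $\nu^X$ be the average of the laws of $Q(X_1),\dots,Q(X_N)$, and put $\Gamma(X)=g(\nu^X)$. We have
\[
\sum_{\ell\in\Z}\big|\mathbb P(Q(t)>\ell)-\mathbb P(Q(t')>\ell)\big|=|t-t'|,
\]
so $\Gamma$ is $1$-Lipschitz for $\|\cdot\|_1$. It vanishes on $\Z\one$. Therefore \eqref{shift2} gives
\[
\Gamma(X(k))\le D(X(k))\le\tfrac12+\|y(k)\|_1+a_p,
\]
and $\Gamma_k=\E\Gamma(X(k))$ satisfies the stated bound.

Fix $X$ and the rounded values $Z_j$. If $\varphi$ is convex, then $\hat\varphi(t)=\E\varphi(Q(t))$ is its piecewise linear interpolant at the integers, which is again convex. Jensen's inequality gives
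\[
\int\varphi\,d\nu^{G(X)}=\frac1N\sum_i\hat\varphi(G(X)_i)
\le\frac1N\sum_j\big[(1-\ep b_j)\hat\varphi(X_j)+\ep b_j\varphi(Z_j)\big].
\]
The right side equals $\int\varphi\,d\tilde\nu$, where $\tilde\nu$ mixes the laws of $Q(X_j)$, with weights $(1-\ep b_j)/N$, and the point masses at $Z_j$, with weights $\ep b_j/N$. Applying this inequality to each variable of $|z-z'|$ in turn, we get $\Gamma(G(X))\le g(\tilde\nu)$.

We now average over $Z$. We have $\E\tilde\nu_\ell=\nu^X_\ell$ and $\sum_\ell\operatorname{Var}(1_{\{Z_j>\ell\}})=V(X_j)$. By independence,
\[
\E\,\Gamma(G(X))\le\Gamma(X)-\sum_\ell\operatorname{Var}(\tilde\nu_\ell)
=\Gamma(X)-\frac{\ep^2}{N^2}\sum_jb_j^2V(X_j).
\]
The subtracted term is exactly \eqref{var}. The proposition follows from \eqref{shift}, \eqref{shift2} and the Lipschitz property of $\Gamma$.
\end{proof}

Next we show that the noise is spread almost evenly over the positions of $\bar x$ within a cell. The average must therefore spend more time where the variance is small.

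\begin{lemma}\label{lem-occ}
Let $\rho\ge0$ be continuous and $1$-periodic with $\int_0^1\rho=1$, and set
\[
\rho_k=\int_0^12(1-t)\,\rho\big(\bar x(k)+t\Delta(k)\big)\,dt.
\]
Then there are numbers $\psi_k\in[0,1]$ such that
\[
\Big|s_k^p-\E\big[\Delta(k)^2\rho_k\big]-(\psi_k-\psi_{k+1})\Big|\le2hL\sqrt{E_k}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the $1$-periodic solution of $\psi''=2(\rho-1)$ with $\min\psi=0$. Its derivative vanishes at a minimum point, so $|\psi'|\le2$ and $0\le\psi\le1$. Taylor's formula gives
\[
\psi(\bar x(k)+\Delta(k))=\psi(\bar x(k))+\psi'(\bar x(k))\Delta(k)+\Delta(k)^2(\rho_k-1).
\]
By \eqref{split}, the left side differs from $\psi(\bar x(k+1))$ by at most $2h\|r(k)\|$. It remains to take expectations and to set $\psi_k=\E\psi(\bar x(k))$.
\end{proof}

The last estimate is the key to the lower bound. It shows that the forcing $\phi$ drives the system away from the noiseless states.

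\begin{prop}\label{prop-escape}
Suppose that $a_p>0$. Put $\eta=\|\phi\|_1$ and $\omega(X)=D(X)/(\eta+D(X))$. Then there are numbers $\chi_k\in[-1,1]$ such that
\[
\chi_{k+1}-\chi_k\ge\ep\Big(\frac1{16}-5\,\E\,\omega(X(k))\Big)-\frac{2hL\sqrt{E_k}}{\eta}.
\]
\end{prop}

\begin{proof}
Define
\[
\lambda(X)=\frac1{2N}\sum_i\operatorname{sign}(\phi_i)(X_i-\bar X),\qquad
\chi(X)=\frac{\lambda(X)}{4\eta+D(X)}.
\]
The map $\lambda$ is linear, and $|\lambda(X)|\le\|X-t\one\|_1$ for every $t\in\R$. In particular $|\lambda|\le D$ and $|\chi|\le1$. Since $\bar\phi=0$, we also have $\lambda(\phi)=\eta/2$. For any $X,X'$,
\begin{equation}\label{chi}
\chi(X')-\chi(X)=\frac{\lambda(X'-X)-\chi(X')\big(D(X')-D(X)\big)}{4\eta+D(X)},
\end{equation}
and the numerator is at most $2\|X'-X\|_1$ in absolute value.

Write $X=X(k)$, $D=D(X)$, $\omega=\omega(X)$ and $X^+=X+\ep\phi$. Then $|D(X^+)-D|\le\ep\eta$, and so
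\[
|\chi(X^+)|\le\frac{\eta+D}{5\eta+D}\le\frac15+\omega.
\]
Since $(1-\omega)/4\le\eta/(4\eta+D)\le1/4$, identity \eqref{chi} yields
\begin{equation}\label{push}
\chi(X^+)-\chi(X)\ge\frac{\ep\eta\,(3/10-\omega)}{4\eta+D}
\ge\frac\ep4\Big(\frac3{10}(1-\omega)-\omega\Big)\ge\ep\Big(\frac1{16}-\omega\Big).
\end{equation}

Let the integer $\ell$ attain $D$. Because $\E[|Z_j-\ell|\mid\bx(k)]=|X_j-\ell|$, we have
\[
\E\big[\|G(X)-X\|_1\,\big|\,\bx(k)\big]\le\frac\ep N\sum_{i,j}b_{ij}\big(|X_j-\ell|+|X_i-\ell|\big)\le2\ep D.
\]
We apply \eqref{chi} to $X^+$ and $X(k+1)$, using \eqref{shift} and $4\eta+D(X^+)\ge\eta+D$. This gives
\[
\E\big[\chi(X(k+1))\,\big|\,\bx(k)\big]-\chi(X^+)\ge-4\ep\omega-\frac{2h\|r(k)\|_1}{\eta}.
\]
Adding \eqref{push} proves the claim with $\chi_k=\E\chi(X(k))$.
\end{proof}

\section{Proofs of the main theorems}\label{sec-proof}

Recall that $\gamma=1$, and that each coordinate of $\Delta(k)$ is at most $\ep$ in absolute value. We denote the last term of $\cR$ by $\Theta=\ep/(\alpha\Lambda(a))$.

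\begin{proof}[Proof of Theorem \ref{thm-up}]
If $\ep\le\alpha$, then \eqref{generic} gives the result. We may thus assume that $\ep>\alpha$, in which case $\cR\asymp1+\alpha^2\zeta^2+\Theta$.

We claim that there are numbers $\Psi_k$ such that
\begin{equation}\label{claim}
s_k\le\Psi_k-\Psi_{k+1}+Ch\big(\Theta+\sqrt{E_k}\big),\qquad 0\le\Psi_k\lesssim1+\sqrt{U_k}.
\end{equation}
It is enough to prove this for each $s_k^p$. If $a_p=0$, it follows from Proposition \ref{prop-gini}. Suppose that $a_p>0$, and take
\[
\rho(u)=\frac{1}{M(q_p(u)+\sqrt\ep)},\qquad M=\int_0^1\frac{du}{q_p(u)+\sqrt\ep}.
\]
We have $q_p(u)\le a_p+\delta(u-u_p)$ and $a_p+\sqrt\ep\le2\sqrt{a_p+\ep}$, where $a_p+\ep\le3/2$. Hence
\begin{equation}\label{M}
M\ge2\log\Big(1+\frac1{2(a_p+\sqrt\ep)}\Big)\gtrsim\log\Big(2+\frac1{a_p+\ep}\Big).
\end{equation}
The function $q_p$ is $\frac12$-Lipschitz, so $\rho_k\le2\rho(\bar x(k))$. From \eqref{var} we get
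\[
\E\big[\Delta(k)^2\rho_k\big]\le\frac{2\ep^2}{M}\Big(1+\sqrt{B_k/\ep}\Big)\le\frac{4\ep^{3/2}}{M}Y_k.
\]
By \eqref{Y}, we have $c\ep Y_k\le Y_k-Y_{k+1}+n\ep^{3/2}+hL\sqrt{E_k}$. Thus Lemma \ref{lem-occ} gives
\begin{equation}\label{logbound}
s_k^p\le\Psi_k'-\Psi_{k+1}'+\frac{C\ep^2}{M}+Ch\sqrt{E_k},\qquad
\Psi_k'=\psi_k+\frac{4\sqrt\ep}{cM}Y_k,
\end{equation}
and $0\le\Psi'_k\lesssim1+\sqrt{U_k}$. Next, $2+1/a_p\le(1+\ep/a_p)(2+1/(a_p+\ep))$. Together with \eqref{M}, this shows that
\[
\Lambda(a)\le\Lambda(a_p)\lesssim\max\{\ep/a_p,\,M\}.
\]
We use Proposition \ref{prop-gini} if $\ep/a_p\ge M$, and \eqref{logbound} otherwise. Since $h\Theta=\ep^2/\Lambda(a)$, the claim follows.

Combining \eqref{claim} with \eqref{U}, we find
\[
U_{k+1}+K\Psi_{k+1}\le\Big(1-\frac{\mu h}2\Big)(U_k+K\Psi_k)
+h\Big[-\frac\mu4U_k+C\big(\sqrt{U_k}+1+\alpha^2\zeta^2+\Theta\big)\Big].
\]
By Young's inequality, the bracket is at most $C\cR$. We iterate this estimate and use $U_0+K\Psi_0\lesssim E_0+\cR$ and $E_k\lesssim U_k+\cR$. This proves the theorem.
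\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-low}]
By Theorem \ref{thm-up}, only the lower bound needs a proof. For nonnegative random variables $v(k)$, write
\[
\langle v\rangle=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\,v(k).
\]
This functional is subadditive, and bounded telescoping terms disappear under averaging. For any coordinate $p$, let $S(k)=\frac1N\sum_jV(x_j(k))$. Averaging \eqref{A}, and then using \eqref{var} and \eqref{B}, we obtain
\begin{equation}\label{avg}
\langle s\rangle\le2hL\cE,\qquad \langle S\rangle\lesssim\frac\alpha\ep\,\cE,\qquad
\langle\|\by\|^2\rangle\lesssim\alpha\cE.
\end{equation}

\smallskip
\noindent\textbf{(Step 1)} The algorithm gives
\[
\E[\bx(k+1)-\bx(k)]=-\ep(I-W)\E[\bx(k)-\bx_*]-h\E\,\br(k)-h\nabla F(\bx_*).
\]
Averaging over $k$ shows that $h\zeta\le(2\ep+hL)\sqrt\cE$. Therefore
\begin{equation}\label{low1}
\cE\gtrsim\alpha^2\zeta^2.
\end{equation}

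\smallskip
\noindent\textbf{(Step 2)} Suppose for this step that $\operatorname{dist}(x_*,\Z^n)\ge1/4$. Then some coordinate $x_{*p}$ has $V(x_{*p})\ge1/(8\sqrt n)$. For this coordinate, $V(x_{*p})\le S(k)+\|\bx(k)-\bx_*\|$. By \eqref{avg} we get $1\lesssim\alpha\cE/\ep+\sqrt\cE$, and so
\begin{equation}\label{low2}
\cE\gtrsim\min\{1,\ep/\alpha\}.
\end{equation}

\smallskip
\noindent\textbf{(Step 3)} We prove that, wherever $x_*$ lies,
\begin{equation}\label{low3}
\Theta\lesssim\cE+\sqrt\cE.
\end{equation}
We may assume that $a>0$, and we fix $p$ with $a_p=a$. By \eqref{shift2}, we have $\eta\asymp a$ and $\eta\le1$. Averaging Proposition \ref{prop-escape} gives
\begin{equation}\label{low4}
1\lesssim\langle\omega(X)\rangle+\alpha\sqrt\cE/a.
\end{equation}

We next show that at every time,
\begin{equation}\label{low5}
\omega(X)\lesssim\frac{S}{\eta+\delta(\bar X)}+\|y\|^2.
\end{equation}
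Choose a nearest integer for each $X_j$. If these integers all agree, then $\delta(\bar X)\le D(X)\le\frac1N\sum_j\delta(X_j)\le2S$, and \eqref{low5} follows. Otherwise, by \eqref{shift2}, there are $i\ne j$ such that
\[
1\le\delta(X_i)+\delta(X_j)+|X_i-X_j|\le2NS+N\|y\|+Na.
\]
The definition of the misfit gives $a\le\frac1N\sum_j\delta(\bar x+d_j)\le2S+\|y\|$. Hence $1\le4NS+2N\|y\|$, and Young's inequality yields $1\le8NS+4N^2\|y\|^2$. Since $\omega\le1$ and $\eta+\delta(\bar X)\le3/2$, we obtain \eqref{low5} again.

We now apply Lemma \ref{lem-occ} with
\[
\rho(u)=\frac{1}{M'\big(\eta+\max\{\delta(u-\bar m)-\ep,0\}\big)},
\]
where the normalizing constant satisfies
\[
M'\le\frac{2\ep}{\eta}+2\log\Big(1+\frac1{2\eta}\Big)\lesssim\Lambda(a).
\]
Since $|\Delta(k)|\le\ep$ and $\bar X=\bar x-\bar m$, we have $\rho_k\ge1/\big(M'(\eta+\delta(\bar X(k)))\big)$. Also, \eqref{var} is at least $c^2\ep^2S(k)/N$. Thus Lemma \ref{lem-occ} and \eqref{avg} give
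\begin{equation}\label{low6}
\frac{c^2\ep^2}{NM'}\Big\langle\frac{S}{\eta+\delta(\bar X)}\Big\rangle
\le\langle s\rangle+2hL\sqrt\cE\le2hL\big(\cE+\sqrt\cE\big).
\end{equation}
Gathering \eqref{avg}, \eqref{low4}, \eqref{low5} and \eqref{low6}, we arrive at
\[
1\lesssim\frac{\alpha\Lambda(a)}{\ep}\big(\cE+\sqrt\cE\big)+\alpha\cE+\frac\alpha a\sqrt\cE.
\]
The last two terms are absorbed by the first, because $\Lambda(a)/\ep\ge1/a\ge2$. This proves \eqref{low3}.

\smallskip
\noindent\textbf{(Step 4)} By \eqref{low3}, we have $\cE\gtrsim\Theta$ whenever $\Theta\ge1$.

Suppose that $\cR\ge3$. The middle term of $\cR$ is at most $1$, so the larger of $\alpha^2\zeta^2$ and $\Theta$ is at least $\cR/3\ge1$. With \eqref{low1}, this gives $\cE\gtrsim\cR$.

Suppose instead that $\operatorname{dist}(x_*,\Z^n)\ge1/4$. Then \eqref{low1} and \eqref{low2} control the first two terms of $\cR$. The case $\Theta\ge1$ is settled above. If $\Theta<1$, then $\Theta\lesssim\min\{1,\ep/\alpha\}$ and \eqref{low2} applies.

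Finally, if $\cR<3$, then both sides of \eqref{new} are of order $1$ by Theorem \ref{thm-up}. Hence \eqref{new} holds in all cases.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-worst}]
The minimum in \eqref{worst} is comparable to $\ep/(\alpha\Lambda(\alpha\zeta_0))$. Since $a\lesssim\alpha\zeta_0$, the upper bound follows from Theorem \ref{thm-up}.

For the lower bound, take
\[
f_i(x)=\frac\mu2|x-x_*|^2+g_i\cdot x,\qquad \sum_ig_i=0,\qquad x_*=\big(\tfrac12,\dots,\tfrac12\big).
\]
Theorem \ref{thm-low} applies to all such costs. Any choice with $\zeta=\zeta_0$ gives the first two terms of \eqref{worst}.

For the third term, let $t=\min\{\alpha\zeta_0/2,1/4\}$. Let $\bd$ have first column $(t,-t,0,\dots,0)^\top$ and all other columns zero, and let the $g_i$ be the rows of $-(I-W)\bd/\alpha$. Then $\zeta\le2t/\alpha\le\zeta_0$ and $a\ge\delta(2t)/N=2t/N$. If $t=\alpha\zeta_0/2$, it follows that $\Lambda(a)\lesssim\Lambda(\alpha\zeta_0)$. If $t=1/4$, then $\Lambda(a)\lesssim1\lesssim\Lambda(\alpha\zeta_0)$. In either case we obtain the third term.
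\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-exact}]
Fix $p$, and apply Lemma \ref{lem-occ} with $\rho=\sigma_p^2/q_p$. Since $q_p\ge c^2a_p/(2N)$ and $q_p$ is Lipschitz, we have $\rho_k=\rho(\bar x(k))(1+O(\ep/a_p))$. Using \eqref{var} and $\ep\le\min\{a_p,Y_k\}$, we get
\[
\E\big[\Delta(k)^2\rho_k\big]=\ep^2\sigma_p^2\big(1+O(Y_k/a_p)\big).
\]
By \eqref{Y}, we have $\limsup_kY_k\lesssim\sqrt\ep+\alpha\sqrt\cE$. Since $\ep\sigma_p^2\le a_p$, it follows that
\begin{equation}\label{exact1}
s_k^p=\ep^2\sigma_p^2+\psi_k-\psi_{k+1}+R_k,\qquad
\limsup_{k\to\infty}|R_k|\lesssim\theta\ep^2\sigma_p^2+h\sqrt\cE.
\end{equation}

We return to vectors in $\R^n$. Define $v(0)=0$ and $v(k+1)=(I-hH)v(k)+\Delta(k)$, and let $t=\limsup_k(\E|v(k)|^2)^{1/2}$. The difference $\bar x(k)-x_*-v(k)$ obeys the same linear recursion with the forcing $h(\nabla f(\bar x(k))-\bar r(k))$, whose norm is at most $hL\|\bx(k)-\bar\bx(k)\|$. Therefore
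\begin{equation}\label{exact2}
|t-\sqrt\cE|\le\Big(1+\frac L\mu\Big)\Big(\limsup_kY_k+\|\bd\|\Big)\lesssim1+\alpha\zeta,
\end{equation}
where we bounded $\alpha\sqrt\cE$ by \eqref{generic}.

The $\Delta(k)$ are martingale differences with diagonal covariance matrices. Hence
\[
\E|v(T)|^2=\sum_p\sum_{k<T}\pi_p(T-1-k)\,s_k^p,\qquad \pi_p(j)=\big((I-hH)^{2j}\big)_{pp}.
\]
Each sequence $\pi_p$ decreases geometrically from $1$ to $0$, and
\[
\sum_{j\ge0}\pi_p(j)=\big((2hH-h^2H^2)^{-1}\big)_{pp}=\frac{(H^{-1})_{pp}}{2h}+O(1).
\]
We insert \eqref{exact1}. By summation by parts, the terms $\psi_k-\psi_{k+1}$ contribute at most $1$ in absolute value for each $p$. With \eqref{exact2}, we obtain
\[
|t^2-\cE_H|\lesssim\theta\cE_H+\sqrt\cE+1\lesssim\theta\cE_H+t+1+\alpha\zeta.
\]
If $t+\sqrt{\cE_H}\ge1$, dividing by this number gives $|t-\sqrt{\cE_H}|\lesssim\theta\sqrt{\cE_H}+1+\alpha\zeta$. Otherwise this bound is trivial. Combining it with \eqref{exact2} completes the proof.
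\end{proof}

\section{Explicit example}\label{sec-ex}

All of the regimes above already occur for two agents. We restore the grid width $\gamma$ and take
\[
N=2,\quad n=1,\quad b_{ij}=w_{ij}=\tfrac12,\quad f_1(x)=\tfrac12(x-1)^2,\quad f_2(x)=\tfrac12(x+1)^2.
\]
Then $\mu=L=\zeta=1$, and Assumption 4 allows $\alpha\le1/8$. We have $\bd=(\alpha/\gamma)(1,-1)^\top$. If $\tau$ denotes the fractional part of $2\alpha/\gamma$, then $a=\frac12\min\{\tau,1-\tau\}$.

\subsection{Oscillation in the stepsize}
Let $\ep=1$, fix an integer $j\ge1$, and let $\gamma\to0$. Theorems \ref{thm-up} and \ref{thm-low}, together with \eqref{low1}, give
\[
\cE\asymp j^2\gamma^2\quad\text{for }\alpha=\frac{j\gamma}2,\qquad\qquad
\cE\asymp\frac\gamma j\quad\text{for }\alpha=\frac{j\gamma}2+\frac\gamma4.
\]
Thus changing $\alpha$ by $\gamma/4$ changes the error by an unbounded factor. The estimate \eqref{old} gives the same order for both stepsizes.

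\subsection{The logarithmic regime and saturation}
Let $\ep=\sqrt\gamma$ and $\alpha=\gamma^s$ for a fixed $s>1$. As $\gamma\to0$, Theorem \ref{thm-low} gives, with constants depending on $s$,
\[
\cE\asymp\begin{cases}\gamma^{5/2-s}/\log(1/\gamma)&\text{if }1<s\le3/2,\\ \gamma&\text{if }s>3/2.\end{cases}
\]
The estimate \eqref{old} gives $\gamma^{5/2-s}$ in both cases, and this tends to infinity when $s>5/2$.

\subsection{The leading constant}
Fix $\alpha/\gamma$ with $\tau\ne0$. After a translation, $4q_1(u)=V(u)+V(u+\tau)$, which equals $\frac{1-\tau^2}2-2\big(u-\frac{1-\tau}2\big)^2$ on $[0,1-\tau]$. The integral of its reciprocal over this interval is
\[
J(\tau)=\frac{\operatorname{arcosh}(1/\tau)}{\sqrt{1-\tau^2}},
\]
and the rest of the period contributes $J(1-\tau)$. By Theorem \ref{thm-exact}, as $\ep\to0$ and $\ep/\alpha\to\infty$,
\[
\cE=(1+o(1))\,\frac{\gamma^2\ep}{8\alpha\,\big(J(\tau)+J(1-\tau)\big)}.
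\]
The coefficient of $\gamma^2\ep/\alpha$ is therefore a periodic function of $\alpha/\gamma$. It vanishes like $1/(8\log(1/a))$ as the misfit tends to zero.

\end{document}
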